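\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\clip}{\operatorname{clip}}

\title{A Cube-Root Regret Bound for Crowd Sensing\\ with Colluding, Partially Informed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vehicular crowd sensing, a crowdsourcer with a fixed budget buys data from $M$ drivers (agents) over $N$ rounds. Xu et al.\ (2018) study colluding agents who maximize their earnings, refuse tasks paid below a personal threshold, and know one another's thresholds. We ask how small the regret can be when an agent knows, on average, the thresholds of only $d$ others. We allow reports about peers and payments not attached to tasks, and we require that no coalition can raise its total earnings. For $4\le d\le M/1000$, we prove that every such mechanism, even a randomized and adaptive one, has worst-case regret $\Omega(MN/d^{1/3})$ as $M$ grows. We then construct a pattern of knowledge and a deterministic mechanism that attain this rate. In the construction, one agent knows every threshold and each other agent knows those of at most $d-1$ peers. When all agents know all thresholds, the same design has zero regret.
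\end{abstract}

\section{Introduction}

Vehicular crowd sensing gathers measurements of air quality, noise or traffic from vehicles that are already on the road. Each driver (agent) has a threshold, the least reward for which it will perform a task. The crowdsourcer does not know the thresholds and wants as many tasks as its budget allows. Drivers talk to each other, which lets them rig their bids. It also means that the crowdsourcer can ask one driver about another.

\citet{xu} propose a mechanism for colluding agents who know all thresholds. Using perfect cooperative equilibrium as their solution concept, they obtain zero regret when the thresholds are equal. For unequal thresholds they give an impossibility result, and a regret bound that can be as large as $MN/2$ with $M$ agents and $N$ rounds. In the related problem of budget-feasible procurement from profit-maximizing sellers \citep{singer}, the best truthful mechanism for large markets guarantees a $1-1/e$ fraction of the optimum \citep{anari}. All of these mechanisms ask agents only about themselves. Checking the reports of informed agents against each other is a classical idea \citep{maskin,cremer}. More recent work lets agents report on their neighbors in a network, in order to rank them or allocate a good \citep{bloch,makihara}; see \citet{olckers} for a survey. Closest to our question, \citet{bloch} identify the sparsest networks from which a complete ranking can be elicited without payments. We know of no earlier bound relating the number of known peers to the loss caused by coalitions that share money.

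We determine this trade-off, up to constant factors, for agents with the preferences of \citet{xu}. Our setting departs from theirs in three other ways: agents may report on peers, the crowdsourcer may pay fees not attached to tasks, and no coalition may be able to raise its \emph{total} earnings. With complete mutual knowledge, zero regret is then easy to achieve for all thresholds. Our main result is a lower bound. If agents know $d$ peers on average, where $1\le d\le M/1000$, then every mechanism has worst-case regret at least $MN/(3000d^{1/3})-1$. This is a slower decay than the $d^{-1/2}$ that the error of a sample of size $d$ would suggest. For $d\ge4$ we give a matching example, built from an expander graph and one fully informed agent, whose regret is at most $11MN/d^{1/3}$.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} describes the mechanism and states the bounds, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the appendices.

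\section{Problem formulation}\label{sec:problem}

There are $M\ge2$ agents, $N\ge1$ rounds and a budget $B>0$. Agent $j\in[M]$ has a threshold $T_j^*\ge0$ that is the same in every round. In each round the crowdsourcer may offer each agent one task at some reward. An agent cannot accept a reward below its threshold, and it may refuse any offer. An accepted task is paid its reward and yields one data point. The crowdsourcer may also pay nonnegative \emph{fees} that are not attached to tasks. Rewards and fees together must never exceed $B$.

A \emph{knowledge structure} is a publicly known list of sets $K_1,\dots,K_M\subseteq[M]$ with $j\in K_j$. Agent $j$ knows the thresholds $(T_i^*)_{i\in K_j}$. Its \emph{degree} is $|K_j|-1$.

A \emph{mechanism} consists of a protocol and an \emph{honest} strategy for each agent. The protocol may be randomized, may exchange arbitrary messages, and may adapt its offers to the history. The honest strategy of agent $j$ may depend on $(T_i^*)_{i\in K_j}$ and on what $j$ observes during the protocol.

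\subsection{Objective of the crowdsourcer}

A crowdsourcer who knew the thresholds would collect
\[
\alpha^*=\max\Big\{\sum_j y_j \;:\; y\in\{0,\dots,N\}^M,\ \sum_jT_j^*y_j\le B\Big\}
\]
data points. Let $\widetilde\alpha$ be the expected number collected under honest play. As in \citet{xu}, the \emph{regret} is $\beta=\alpha^*-\widetilde\alpha$. The \emph{worst-case regret} is the supremum of $\beta$ over all threshold profiles.

\subsection{Objective of agents}

An agent maximizes its expected earnings, that is, its rewards plus its fees. Following \citet{xu}, we treat the cost of performing a task as negligible. They also let agents break ties in favor of fewer tasks. We address ties in Section~\ref{sec:ties}.

\subsection{Equilibrium of colluding agents}

Colluding drivers can pass money among themselves, so we judge a coalition by its total earnings. \citet{goldberg} study the analogous requirement for auctions.

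\begin{definition}[Collusion-proof mechanism]\label{def:cp}
A mechanism is collusion-proof if, for every threshold profile and every set $C\subseteq[M]$, no joint deviation of $C$ from honest play raises the expected total earnings of $C$ while the other agents remain honest.
\end{definition}

This notion differs from perfect cooperative equilibrium, in which the other agents respond to one agent's deviation with an equilibrium of their own. Our results therefore neither imply nor contradict the impossibility theorem of \citet{xu}.

\section{Main results}\label{sec:main}

\subsection{Witness Mechanism}

The design rests on two ideas. The first is to pay out the entire budget whenever play is honest, so that a coalition can gain only what outsiders lose. One fully informed agent receives whatever is not spent on tasks. This is the budget breaker of \citet{holmstrom}, and it is related to the way \citet{che} neutralize collusion by fixing the principal's payoff. The second idea is to let the pay of each agent depend only on thresholds that this agent knows. A lie that would hurt an outsider then has that outsider as a witness.

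Formally, a \emph{local plan} is a map $y:[0,\infty)^M\to\{0,\dots,N\}^M$ with two properties:
\begin{enumerate}
\item[(i)] $y_j(T)$ depends only on $(T_i)_{i\in K_j}$;
\item[(ii)] $\sum_jT_j\,y_j(T)\le B$ for every $T$.
\end{enumerate}
Algorithm~\ref{alg} turns a local plan into a mechanism. The honest strategy is to report truthfully and to accept every offer that meets one's threshold.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{budget $B$, a knowledge structure with $K_1=[M]$, a local plan $y$}
ask each agent $j$ for the threshold of every agent in $K_j$\;
\lIf{two reports about the same agent differ}{stop and pay nothing}
let $T_i$ be the agreed report about agent $i$\;
offer each agent $j$ a task at reward $T_j$ in rounds $1,\dots,y_j(T)$\;
pay agent $1$ the fee $B-\sum_jT_j\,y_j(T)$, whichever offers are accepted\;
\caption{Witness Mechanism}\label{alg}
\end{algorithm}

\subsection{Optimality with complete knowledge}

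We begin with the informational assumption of \citet{xu}.

\begin{theorem}\label{thm:complete}
If $K_1=[M]$, then the Witness Mechanism is collusion-proof for every local plan. If $K_j=[M]$ for all $j$, then some local plan gives zero regret for all thresholds.
\end{theorem}

Appendix~\ref{app:complete} contains the short proof.

\subsection{Regret with partial knowledge}

\subsubsection{Suboptimality of every collusion-proof mechanism}

Our main result holds for all mechanisms of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:lower}
Let $1\le d\le M/1000$, and suppose that at least $\lfloor M/(200d^{1/3})\rfloor$ agents have degree at most $2d$. This holds in particular when the average degree is at most $d$. Then for every collusion-proof mechanism there is a profile, with all thresholds below $B$, on which
\[
\beta\ \ge\ \frac{MN}{3000\,d^{1/3}}-1 .
\]
\end{theorem}

The theorem needs only a small fraction of the agents to be poorly informed. All the others may know every threshold.

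Informally, the exponent arises as follows. Make $s$ poorly informed agents the most expensive ones that the budget can reach. If all other thresholds rise by a relative amount of order $s/M$, these $s$ agents should lose their work. Collusion-proofness allows their money to pass to the others only through rises that they witness. Now a typical threshold is known to at most about $sd/M$ of them. We can therefore shift the thresholds known to each of them by an independent random amount of order $\sqrt{M/(sd)}$, and most thresholds stay bounded. These shifts mask the general rise as long as $s/M\ll\sqrt{M/(sd)}$, that is, $s\ll M/d^{1/3}$.

The proof is in Appendix~\ref{app:lower}. It integrates by parts against a suitable weight, a device familiar from the van Trees inequality \citep{gill} and from fingerprinting arguments in privacy \citep{dwork}.

\subsubsection{Witness Mechanism on an expander}

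The exponent in Theorem~\ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:upper}
For all integers $4\le d\le M$, there is a knowledge structure in which agent $1$ knows every threshold and every other agent has degree at most $d-1$, together with a local plan, such that the Witness Mechanism satisfies
\[
\beta\ \le\ \frac{11\,MN}{d^{1/3}}
\]
for all thresholds. This mechanism is deterministic and collusion-proof, and the average degree is less than $d$.
\end{theorem}

The plan treats the peers of each agent as a sample of the market. The agent is hired if its sample indicates, with a safety margin, that all cheaper agents fit in the budget. The main work is to show that the budget is never exceeded, although thresholds are unbounded and some samples are misleading. This is done in Appendix~\ref{app:upper}.

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show the following. Over all knowledge structures of average degree at most $d$ and all collusion-proof mechanisms, the best worst-case regret is $\Theta(MN/d^{1/3})$ for large $M$, uniformly in $N$ and in $4\le d\le M/1000$.

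\subsubsection{Ties and side payments}\label{sec:ties}

In Algorithm~\ref{alg}, a coalition containing agent $1$ can be indifferent between honesty and a lie that saves work. Part (a) below removes such ties. Part (b) shows that the lower bound depends on the ability of coalitions to share money.

\begin{theorem}\label{thm:ties}
(a) Suppose that all thresholds are below $B$. The mechanisms of Theorems~\ref{thm:complete} and~\ref{thm:upper} have randomized versions with regret at most $2$ and $11MN/d^{1/3}+2$, respectively, in which every coalition that departs from honest play with positive probability strictly lowers its expected total earnings.

(b) Suppose that $K_1=[M]$ and $K_j=\{j\}$ for $j\neq1$. There is a mechanism with regret at most $N+1$ in which no coalition can strictly raise the earnings of each of its members.
\end{theorem}

For the structure in (b) and $M\ge1000$, Theorem~\ref{thm:lower} gives worst-case regret at least $MN/3000-1$ under Definition~\ref{def:cp}. Theorem~\ref{thm:ties} is proved in Appendix~\ref{app:ties}.

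\section{Discussion}\label{sec:discussion}

The knowledge that lets drivers collude can also be used against collusion. With reports about peers and fees, a suitable structure of large constant average degree makes the regret an arbitrarily small fraction of $MN$. For small $\varepsilon$ and large $M$, average degree of order $\varepsilon^{-3}$ is necessary and sufficient for regret $\varepsilon MN$.

The results have three limitations. We have not optimized the constants, and the bound of Theorem~\ref{thm:upper} is informative only for $d>11^3$. The positive results rely on tasks having negligible cost. Finally, the matching example uses one fully informed agent. The lower bound also applies when \emph{every} degree is at most $d$, but we do not know whether it is tight in that case.

\appendix

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

By property (ii) the fee is nonnegative, and total payments never exceed $B$. Fix $T^*$ and a deviating coalition $C$. If two reports differ, then $C$ earns nothing. Otherwise let $T$ be the agreed profile.

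\textbf{Case 1.} $1\notin C$: Agent $1$ reports every threshold truthfully, so $T=T^*$. The coalition can only refuse offers, which does not raise its earnings.

\textbf{Case 2.} $1\in C$: For each $j\notin C$, the profiles $T$ and $T^*$ agree on $K_j$. Property (i) gives $T_jy_j(T)=T_j^*y_j(T^*)$. Hence $C$ earns at most
\[
\sum_{j\in C}T_jy_j(T)+\Big(B-\sum_{j}T_jy_j(T)\Big)=B-\sum_{j\notin C}T_j^*y_j(T^*),
\]
which is what it earns under honest play.

If $K_j=[M]$ for all $j$, then property (i) is no restriction. We may take $y(T)$ to be an optimal allocation for $T$, which gives zero regret. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If the average degree is at most $d$, then at least half of the agents have degree at most $2d$, so the hypothesis holds.

Let $s=\lfloor M/(200d^{1/3})\rfloor$ and $D=2d$. Let $S$ be a set of $s$ agents of degree at most $D$, and put $U=[M]\setminus S$ and $u=|U|$. Since $1\le d\le M/1000$, we have $M/(200d^{1/3})\ge M^{2/3}/20\ge5$. Hence $s\ge5$ and $s\ge M/(240d^{1/3})$. Define $a=20\sqrt{2sD/u}$. From $u\ge199M/200$ we get
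\begin{equation}\label{eq:const}
\frac su\le\frac1{10},\qquad \frac{2D}{u}\le0.005,\qquad \frac{as}{u}=40\sqrt{\frac{s^3d}{u^3}}\le\frac{40}{199^{3/2}}\le0.015 .
\end{equation}

Choose the unit of money so that $B=(u+3s)/2$. For $x$ in the grid $\{0,\frac1u,\frac2u,\dots,1\}^U$, consider the profile
\[
T_i^*=x_i/N\quad(i\in U),\qquad T_j^*=3/N\quad(j\in S).
\]
All these thresholds are below $B$. Fix a collusion-proof mechanism. Under honest play on this profile, let $Q(x)$ be the expected total earnings of $U$, and let $P_j(x)\ge0$ be the expected earnings of $j\in S$. Write $|x|=\sum_ix_i$ and $t^+=\max(t,0)$.

Suppose for a contradiction that $\beta\le Ns/12-1$ on all these profiles. Refuting this proves the theorem, because $s/12\ge M/(3000d^{1/3})$.

\begin{lemma}\label{lem:mono}
For each $i\in U$, the function $Q+\sum_{j\in S:\,i\in K_j}P_j$ is nonincreasing in $x_i$.
\end{lemma}

\begin{proof}
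This function is the expected total earnings of $C=U\cup\{j\in S:i\in K_j\}$, and $C$ contains everyone who knows $T_i^*$. Let $x'$ be obtained from $x$ by raising $x_i$. When the truth is $x$, the members of $C$ can follow their honest strategies for $x'$. This is feasible, since any offer that $i$ can accept at $x'$ it can also accept at $x$. The agents outside $C$ have the same honest strategies at $x$ and $x'$. The outcome is therefore distributed as under honest play at $x'$, and Definition~\ref{def:cp} gives the claim.
\end{proof}

\begin{lemma}\label{lem:track}
If $\big||x|-u/2\big|\le3s/2$, then $\big|Q(x)-|x|\big|\le s/4$.
\end{lemma}

\begin{proof}
Here $0\le B-|x|\le3s$. Hiring all of $U$ in every round and spending the remainder on $S$ shows that
\[
\alpha^*\ge Nu+N(B-|x|)/3-1.
\]
Let $Nr_i$ be the expected number of tasks performed by $i\in U$. Each task is paid at least its threshold, and $x_i\le1$, so
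\[
Q\ge\sum_ix_ir_i\ge|x|-\sum_i(1-r_i).
\]
Thus $\sum_ir_i\le u-(|x|-Q)^+$. In expectation the agents of $S$ earn at most $B-Q$, so they perform at most $N(B-Q)/3$ tasks. It follows that
\[
\frac s{12}\ \ge\ \frac{\beta+1}{N}\ \ge\ \frac{Q-|x|}{3}+(|x|-Q)^+\ \ge\ \frac{\big|Q-|x|\big|}{3}. \qedhere
\]
\end{proof}

\textbf{Step 1. Extension to the cube.} For $\mu\in[0,1]^U$, round each coordinate independently to one of its two adjacent grid values, preserving its mean. Call the result $X$, and set $Q(\mu)=\mathbb E\,Q(X)$ and $P_j(\mu)=\mathbb E\,P_j(X)$. These extensions are bounded, Lipschitz, and multilinear on each cell of the grid. They inherit the monotonicity of Lemma~\ref{lem:mono}.

We have $\mathbb E|X|=|\mu|$ and $\big||X|-|\mu|\big|\le1\le s/2$. By Lemma~\ref{lem:track}, whenever $\big||\mu|-u/2\big|\le s$,
\begin{equation}\label{eq:window}
\big|Q(\mu)-|\mu|\big|\le\frac s4
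\qquad\text{and}\qquad
\sum_{j\in S}P_j(\mu)\le B-Q(\mu)\le\frac{3s}2+s+\frac s4\le3s .
\end{equation}

\textbf{Step 2. A differential inequality.} Let $\clip(t)=\min(1,t^+)$. For $\theta\in\mathbb R$, $\lambda\in\mathbb R^S$ and $i\in U$, define
\[
z_i=\sum_{j\in S:\,i\in K_j}\lambda_j,\qquad \mu_i=\clip(\theta+z_i),\qquad W=\sum_{i\in U}\mu_i .
\]
From now on we regard $Q$, $P_j$ and $W$ as Lipschitz functions of $(\theta,\lambda)$. The chain rule applies outside the null set on which some $\theta+z_i$ is a multiple of $1/u$. With $I=\{i\in U:0<\theta+z_i<1\}$, it gives
\begin{equation}\label{eq:div}
\partial_\theta Q+\sum_{j\in S}\partial_{\lambda_j}P_j
=\sum_{i\in I}\frac{\partial}{\partial\mu_i}\Big(Q+\sum_{j\in S:\,i\in K_j}P_j\Big)\le0
\qquad\text{almost everywhere.}
\end{equation}
We construct a nonnegative weight against which the left side has a positive integral.

\textbf{Step 3. The weight.} Let $\Omega(\theta,\lambda)=f(\lambda)\chi(\lambda)\psi(W)$, where
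\[
f(\lambda)=\prod_{j\in S}\frac a2e^{-a|\lambda_j|},\qquad
\chi(\lambda)=\Big(1-\frac{10\|z\|_1}{u}\Big)^+,\qquad
\psi(w)=\big(s-|w-u/2|\big)^+ .
\]
Under the density $f$, the $\lambda_j$ are independent with mean zero and variance $2/a^2$. Each $\lambda_j$ occurs in at most $D$ of the $z_i$, so $\mathbb E\|z\|_2^2\le2sD/a^2=u/400$. By the Cauchy--Schwarz inequality $\mathbb E\|z\|_1\le u/20$, and therefore
\begin{equation}\label{eq:mass}
\int f\chi\,d\lambda\ge\frac12 .
\end{equation}
The weight vanishes outside the closed set
\[
R=\{(\theta,\lambda):\ \|z\|_1\le u/10,\ |W-u/2|\le s\}.
\]

For each $\lambda$, the section $\{\theta:(\theta,\lambda)\in R\}$ has length at most $3s/u$. To see this, note that the section is an interval, because $W$ is nondecreasing in $\theta$. On it, $W\in[0.4u,0.6u]$ and $|W-u\clip(\theta)|\le\|z\|_1\le0.1u$, which forces $\theta\in[0.3,0.7]$. At most $u/3$ indices have $|z_i|\ge0.3$, and all the others lie in $I$. So $W$ increases at rate at least $2u/3$ on the section, while it changes by at most $2s$.

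\textbf{Step 4. The contribution of $Q$.} Fix $\lambda$. As $\theta$ increases, $W$ moves monotonically from $0$ to $u$. Hence $\int\psi(W)\,\partial_\theta W\,d\theta=s^2$, and the compactly supported function $\theta\mapsto\psi(W)$ has total variation $2s$. Integrating by parts and using the first bound in~\eqref{eq:window},
\[
\int\psi(W)\,\partial_\theta Q\,d\theta
=s^2-\int(Q-W)\,\partial_\theta[\psi(W)]\,d\theta
\ge s^2-\frac s4\cdot2s=\frac{s^2}2 .
\]
With~\eqref{eq:mass}, this yields
\begin{equation}\label{eq:Q}
\iint\Omega\,\partial_\theta Q\,d\theta\,d\lambda\ge0.25\,s^2 .
\end{equation}

\textbf{Step 5. The contribution of the $P_j$.} Almost everywhere we have
\[
|\partial_{\lambda_j}f|=af,\qquad |\partial_{\lambda_j}\chi|\le10D/u,\qquad |\partial_{\lambda_j}[\psi(W)]|\le D.
\]
Since $\chi\le1$ and $\psi\le s\le u/10$,
\[
|\partial_{\lambda_j}\Omega|\le\Big(as+\frac{10Ds}{u}+D\Big)f\,\mathbf 1_R\le(as+2D)\,f\,\mathbf 1_R .
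\]
We may integrate by parts in $\lambda_j$, because $P_j$ is bounded and Lipschitz and $f$ decays exponentially. Using $P_j\ge0$, the second bound in~\eqref{eq:window}, the length of the sections of $R$, and~\eqref{eq:const}, we obtain
\begin{align}
\sum_{j\in S}\iint\Omega\,\partial_{\lambda_j}P_j
=-\sum_{j\in S}\iint P_j\,\partial_{\lambda_j}\Omega
&\ge-(as+2D)\iint_Rf\sum_{j\in S}P_j\notag\\
&\ge-(as+2D)\cdot3s\cdot\frac{3s}{u}\ \ge\ -0.18\,s^2. \label{eq:P}
\end{align}
Adding~\eqref{eq:Q} and~\eqref{eq:P} shows that the left side of~\eqref{eq:div} has a positive integral against $\Omega\ge0$. This is the desired contradiction. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $q=d-1\ge3$, $\varepsilon=4/d^{1/3}$ and $b=B/M$. Then
\begin{equation}\label{eq:eps}
\varepsilon^3q\ge32\qquad\text{and}\qquad\varepsilon M\ge4 .
\end{equation}

We use Theorem 1.1 of \citet{marcus}. For every $M$ and every $q\ge3$, it provides $q$ perfect matchings between two sets of $M$ vertices whose union, as a multigraph, has all nontrivial eigenvalues at most $2\sqrt{q-1}$ in absolute value. Thus there are permutations $\pi_1,\dots,\pi_q$ of $[M]$ such that the operator
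\[
Ag(j)=\frac1q\sum_{\ell=1}^qg(\pi_\ell(j))
\]
has norm at most $2/\sqrt q$ on vectors of mean zero. As is standard \citep{goldreich}, such a graph is a good sampler. If $g:[M]\to[0,h]$ has mean $\bar g$, then its variance is at most $h^2/4$, and so
\begin{equation}\label{eq:sampler}
\sum_{j}\big(Ag(j)-\bar g\big)^2\le\frac{Mh^2}{q}.
\end{equation}

Set $K_1=[M]$, and $K_j=\{j,\pi_1(j),\dots,\pi_q(j)\}$ for $j\ne1$. The degrees sum to at most $(M-1)d$.

Given $T$, let $c_j=NT_j$ be the cost of hiring $j$ in all rounds. Write $i\prec j$ if $c_i<c_j$, or if $c_i=c_j$ and $i<j$. We \emph{hire} $j$, meaning $y_j(T)=N$, if
\begin{equation}\label{eq:test}
\frac1q\sum_{\ell:\ \pi_\ell(j)\prec j}c_{\pi_\ell(j)}+\varepsilon c_j\le b .
\end{equation}
Otherwise $y_j(T)=0$. The test involves only thresholds in $K_j$, so property (i) holds.

For the analysis, relabel the agents in the order $\prec$, so that $c_1\le\dots\le c_M$, and put $c_0=0$. Let $g_k(i)=c_i$ for $i\le k$ and $g_k(i)=0$ for $i>k$. Let $G_k$ be the mean of $g_k$. The function $g_k$ takes values in $[0,c_k]$ and is pointwise nondecreasing in $k$. The test~\eqref{eq:test} reads $Ag_{j-1}(j)+\varepsilon c_j\le b$.

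\begin{lemma}\label{lem:budget}
The hired agents cost at most $B$ in total.
\end{lemma}

\begin{proof}
Let $k\in\{0,\dots,M\}$ be the largest index with $G_k+\varepsilon c_k/4\le b$, and let $\sigma=b-G_k$. Then $c_k\le4\sigma/\varepsilon$. Also $\sigma>0$, since either $c_k>0$ or $\sigma=b$. For $j>k$, the maximality of $k$ and~\eqref{eq:eps} give
\[
\sigma<\Big(\frac1M+\frac\varepsilon4\Big)c_{k+1}\le\frac{\varepsilon c_j}{2}.
\]
If such a $j$ is hired, then $Ag_k(j)\le Ag_{j-1}(j)\le b-\varepsilon c_j$. Hence
\[
G_k-Ag_k(j)\ \ge\ \varepsilon c_j-\sigma\ \ge\ \frac{\varepsilon c_j}2\ \ge\ \sigma ,
\]
and so $(G_k-Ag_k(j))^2\ge\sigma\varepsilon c_j/2$. By~\eqref{eq:sampler} and~\eqref{eq:eps},
\[
\sum_{j>k,\ j\text{ hired}}c_j\le\frac{2}{\sigma\varepsilon}\cdot\frac{Mc_k^2}{q}\le\frac{32M\sigma}{\varepsilon^3q}\le M\sigma .
\]
Agents $1,\dots,k$ together cost $MG_k$, and $MG_k+M\sigma=B$.
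\end{proof}

So $y$ is a local plan, and the mechanism is collusion-proof by Theorem~\ref{thm:complete}.

It remains to bound the regret when $T=T^*$. Let $k^*$ be the largest index with $G_{k^*}\le b$. The optimum buys the cheapest tasks first, so $\alpha^*\le N(k^*+1)$. Put $k=k^*-\lceil2\varepsilon M\rceil$. We claim that at least $k-\varepsilon M/32$ agents are hired.

This is trivial if $k\le0$. Otherwise $G_k+2\varepsilon c_k\le G_{k^*}\le b$. If $j\le k$ is not hired, then
\[
Ag_k(j)+\varepsilon c_k\ \ge\ Ag_{j-1}(j)+\varepsilon c_j\ >\ b\ \ge\ G_k+2\varepsilon c_k ,
\]
so $Ag_k(j)-G_k>\varepsilon c_k$. This cannot happen when $c_k=0$. When $c_k>0$, by~\eqref{eq:sampler} it happens for at most $M/(\varepsilon^2q)\le\varepsilon M/32$ agents. The claim follows. Using $\varepsilon M\ge4$, we conclude that
\[
\beta\le N\Big(2+2\varepsilon M+\frac{\varepsilon M}{32}\Big)\le\frac{81}{32}\,\varepsilon MN\le\frac{11MN}{d^{1/3}} .
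\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

Both parts use the following fact. If $\alpha^*\ge1$, then deleting the most expensive task from an optimal allocation leaves $\alpha^*-1$ tasks whose total cost is at most
\begin{equation}\label{eq:drop}
(1-1/\alpha^*)B\le B-B/(MN).
\end{equation}

\textbf{Part (a).} Let $\eta=B/(2M^2N^2)$. After collecting the reports, the crowdsourcer runs an audit with probability $1/(MN)$, and the main branch otherwise.

The \emph{main branch} is Algorithm~\ref{alg} with budget $B-M\eta$ and with every agreed report increased by $\eta$. If no reports conflict, each agent also receives a fee $\eta$. The argument of Appendix~\ref{app:complete} shows that no deviation raises a coalition's earnings in this branch. The $\alpha^*-1$ tasks in~\eqref{eq:drop} cost at most $B-2MN\eta$ before the increase, and so at most $B-M\eta$ after it. The modification therefore lowers the optimum by at most $1$. Skipping the main branch with probability $1/(MN)$ loses at most one more data point in expectation. This gives the regret bounds.

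The \emph{audit} picks a uniformly random agent $i$ and a uniformly random reward $v\in[0,B]$. Let $\tau$ be the smaller of $B$ and the report of $i$ about itself. If $v\ge\tau$, then with probability $(B^2+\tau^2)/(2B^2)$ agent $i$ is offered one task at reward $v$. Nothing else is paid. If $i$ accepts whenever it can, its expected earnings from the audit are a positive constant times
\[
(B^2+\tau^2)\big(B^2-\max(\tau,T_i^*)^2\big).
\]
Since $T_i^*<B$, this is strictly increasing for $\tau\le T_i^*$. For $\tau\ge T_i^*$ it equals $B^4-\tau^4$, which is strictly decreasing. Its unique maximizer is $\tau=T_i^*$.

Now condition on the reports of a deviating coalition. The coalition gains in neither branch. If some member misreports its own threshold, the coalition strictly loses in the audit. If all members report their own thresholds truthfully but some report about a peer is false, then two reports conflict, and the coalition loses its positive earnings in the main branch. If all reports are truthful, then offers are almost surely positive, and refusing one with positive probability is a strict loss.

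\textbf{Part (b).} Let $\delta=B/(MN)$. Collect and check the reports as in Algorithm~\ref{alg}. If they agree, compute an optimal allocation for agents $2,\dots,M$ with budget $B-\delta$, and offer its tasks at the reported thresholds. Agent $1$ gets no tasks, and receives a fee of $\delta/(MN)$ for each task that is performed. By~\eqref{eq:drop}, the regret is at most $N+1$.

A coalition without agent $1$ can only cause a conflict or refuse offers, so none of its members gains. Under any deviation, the tasks performed are paid at least their true thresholds, and at most $B-\delta$ in total. Their number is thus at most the number under honest play, so agent $1$ never gains. \qed

\end{document}
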